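# Sharp Moment Exponents for Self-Averaging in the Mean-Variance Model with Symmetric Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal returns, Shinzato found that the minimal investment risk and the concentrated investment level of the budget-constrained mean-variance model are self-averaging. We determine, up to the endpoints, how many moments this requires. We consider $N$ assets and $\lceil\alpha N\rceil$ scenarios with $\alpha>1$. The returns are independent, identically distributed, symmetric and nondegenerate, with a finite absolute moment of order $s\le2$. If $s>1$, the risk is self-averaging, with relative fluctuations at most $N^{-(1-1/s)+o(1)}$. If $s>4/3$, so is the concentrated investment level, with relative fluctuations at most $N^{-(3/2-2/s)+o(1)}$. We construct normal scale mixtures showing, along subsequences of $N$, that neither threshold can be lowered and that for $s<2$ neither exponent can be improved. In particular, there is a return distribution with finite mean for which the risk is self-averaging and the concentrated investment level is not.

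## 1. Introduction

The mean-variance model of Markowitz [1] selects a portfolio by minimizing a quadratic risk. When this risk is computed from finitely many scenarios, its minimum is random. The minimum can serve as a characteristic of a large market only if it is *self-averaging*, meaning that its ratio to some deterministic sequence tends to one in probability.

Several authors have studied markets in which the numbers of assets and scenarios are comparable. Ciliberti and Mézard applied replica analysis to portfolio selection [2]. Shinzato combined replica analysis with the Chernoff inequality for standard normal returns [3]. He found that the minimal risk per asset $\varepsilon$ and the concentrated investment level $q_w$ settle at $(\alpha-1)/2$ and $\alpha/(\alpha-1)$. El Karoui obtained rigorous limits for normal and elliptical returns [4]. Bodnar, Parolya and Schmid treated general returns under conditions of fourth-moment type [5]. El Karoui and Kösters proved concentration under weak assumptions when the covariance matrix is shrunk [6]. Fonseca studied heavy-tailed returns with finite covariance [7].

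For infinite variance, the closest results concern the spectrum. Belinschi, Dembo and Guionnet found its limit for regularly varying tails [8]. Tikhomirov bounded the smallest singular value without moment assumptions [9]. Bao, Lee and Xu [10] and Han [11] located it up to logarithmic factors for symmetric power laws. Combining [9] with the usual rank argument for spectral concentration [12] gives self-averaging for symmetric returns with a moment of order greater than $4/3$ in the case of $\varepsilon$, and greater than $8/5$ in the case of $q_w$. We know of no earlier result that identifies where self-averaging stops.

In this paper, we show that for independent, identically distributed symmetric returns the critical orders are $1$ and $4/3$. We also find the worst-case exponent of the fluctuations at every order strictly between these values and $2$. The upper bounds come from a recursion between the effect of deleting an asset and that of deleting a scenario. The lower bounds come from markets with rare shocks.

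Section 2 sets out the model and describes such a market informally. Section 3 collects the tools, Section 4 presents the results, and Section 5 lists what remains open. The detailed proofs are in the appendices.

## 2. Model setting and the effect of rare shocks

### 2.1 The mean-variance model

Fix $\alpha>1$ and let $p=\lceil\alpha N\rceil$. Let $A$ be the $p\times N$ matrix of return rates, with scenarios as rows and assets as columns. Its entries are independent copies of a symmetric random variable $x$ that is not almost surely zero. Returns are thus measured from their centre of symmetry.

The investor minimizes $\mathcal H(w)=\|Aw\|^2/(2N)$ subject to $\sum_kw_k=N$. With $e=(1,\dots,1)^T$ and $w^*$ the minimizer, the two indicators of [3] are

$$
\varepsilon=\frac{\mathcal H(w^*)}N=\frac1{2e^T(A^TA)^{-1}e},\qquad
q_w=\frac{\|w^*\|^2}N=\frac{N\,e^T(A^TA)^{-2}e}{(e^T(A^TA)^{-1}e)^2}.
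$$

We set both equal to $1$ if $A^TA$ is singular. By Lemma 2 below, this event has vanishing probability.

To treat the indicators together, we use an index $j\in\{1,2\}$ and put $\kappa_j(s)=(j+1)/2-j/s$.

| $j$ | indicator $Y_j$ | exponent $\kappa_j(s)$ | its zero $s_j^*$ |
|---|---|---|---|
| 1 | $\varepsilon$ | $1-1/s$ | $1$ |
| 2 | $q_w$ | $3/2-2/s$ | $4/3$ |

### 2.2 A market with rare shocks

The following heuristic explains the table. Suppose that a return is usually of order one, but is a shock of size $M$ with probability of order $(\log N)/N$. A bounded moment of order $s$ allows $M\approx N^{1/s}$.

Call an asset *calm* if it receives no shock, and let $n_0$ be the expected number of calm assets. A calm asset contributes about $N^{-j}$ to $e^T(A^TA)^{-j}e$, and the other assets together contribute about $NM^{-2j}$. The two parts balance when $n_0\approx N^{2\kappa_j(s)}$.

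If $s>s_j^*$, the number of calm assets then has relative fluctuation $N^{-\kappa_j(s)}$. If $s<s_j^*$, a single calm asset outweighs all the others, and we can make its existence a matter of chance. Theorem 2 makes this rigorous, and Theorem 1 shows that no symmetric distribution has a worse exponent.

## 3. Preliminaries

### 3.1 Conventions and probability inequalities

In the lemmas and in Proposition 1, the law of $x$ may depend on $N$. We require symmetry and, for fixed $s\in(0,2]$ and $c_*,C_*>0$,

$$
E|x|^s\le C_*,\qquad \Pr[|x|\ge c_*]\ge c_*.\tag{H}
$$

Throughout, $N$ is large, and $c,C$ denote positive constants independent of $N$. We write $a\lesssim b$ if, for every $\delta>0$, eventually $a\le N^\delta b$.

An event is *negligible* if its probability is $O(N^{-D})$ for every $D$. Its complement holds *with overwhelming probability* (w.o.p.). We omit the contributions of negligible events to expectations of polynomially bounded variables.

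A size $m\times n$ is *admissible* if both $p-m$ and $N-n$ lie in $[0,2\sqrt N]$. All estimates are uniform over admissible sizes.

Besides the scalar Chernoff and Bernstein bounds, we use the following inequalities.

- **Efron–Stein [13].** If $F$ is a function of independent variables and $F_{(i)}$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_iE(F-F_{(i)})^2$.
- **McDiarmid [13].** If each of $n$ independent variables can change $F$ by at most $b$, then $\Pr[F>EF+t]\le e^{-2t^2/(nb^2)}$.
- **Talagrand [13].** A convex $1$-Lipschitz function of independent variables in $[-b,b]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$.
- **Matrix Bernstein [14].** Let $X_i$ be independent centred $d_1\times d_2$ matrices of norm at most $b$. If $\|\sum EX_iX_i^T\|$ and $\|\sum EX_i^TX_i\|$ are at most $v$, then $\Pr[\|\sum X_i\|\ge t]\le(d_1+d_2)e^{-t^2/(2v+2bt/3)}$.
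- **Bonami [15].** A polynomial $V$ of degree two in independent fair signs satisfies $EV^4\le81(EV^2)^2$.

### 3.2 Deleting an asset or a scenario

For an $m\times n$ matrix $A$, define

$$
G=(I+A^TA)^{-1},\quad P=(I+AA^T)^{-1},\quad F_j=\operatorname{tr}G^j,\quad Z_j=e^TG^je.
$$

Primes refer to a submatrix $A'$. If $A=(A',a)$ has last column $a$, block inversion gives

$$
G=(G'\oplus0)+G_{nn}zz^T,\qquad z=(-G'A'^Ta,\,1),\qquad 1/G_{nn}=1+a^TP'a.\tag1
$$

If instead $A$ is $A'$ with a last row $b^T$ appended, then

$$
G'-G=T^{-1}G'bb^TG'=T\,Gbb^TG,\qquad T=1+b^TG'b=1/P_{mm}.\tag2
$$

Thus $F_j$ increases when a column is added or a row is deleted. By interlacing, the increase is at most $\max(\|G\|,\|G'\|)^j$. In the two cases, respectively,

$$
F_j(A)-F_j(A')\ge G_{nn}^j\ge(1+\|a\|^2)^{-j},\tag3
$$

$$
F_j(A')-F_j(A)\le\min\{2\,b^TG'^{\,j+1}b,\ 3T^j\,b^TG^{j+1}b\}.\tag4
$$

For the last bound with $j=2$, expand the square and use $(b^TG^2b)^2\le(b^TGb)(b^TG^3b)\le b^TG^3b$.

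For any vector $b$ and index set $L$, the Cauchy–Schwarz inequality gives

$$
b^TGb\le2\|G\|\|b_{L^c}\|^2+2|L|\sum_{k\in L}b_k^2G_{kk}.\tag5
$$

The first lemma bounds the effect of an asset by the effect of the scenarios in which its return is large.

**Lemma 1.** Let $A=(A',a)$, and let $A''$ be $A'$ with a set $L$ of rows deleted. Suppose that $\|G\|\le\Gamma$ and $\Gamma\|a_{L^c}\|^2\le K$, where $K\ge1$. Then

$$
F_j(A)-F_j(A')\le128K^2\big[\Gamma^{j-1}G_{nn}+F_j(A'')-F_j(A')\big].
$$

### 3.3 Large and small returns

As is usual for heavy-tailed matrices [10, 11], we separate large entries from small ones. Let $Q(t)=\inf\{r\ge0:\Pr[|x|>r]\le t\}$. Represent each entry as $\pm Q(U)$, with a fair sign and an independent uniform *label* $U\in(0,1)$. By (H), $Q(t)\le Ct^{-1/s}$, and $Q(t)\ge c_*$ for $t<c_*$.

Put $\omega=\exp((\log N)^{2/3})$. As $t$ runs over the points $2^i\omega/N$ in $[\omega/N,\omega^2/N]$, the product of the ratios $Q(t)/Q(2t)$ is at most $CN^{1/s}$. Hence one such point $u$ satisfies $Q(u)\le\omega^{1/6}Q(2u)$.

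Call an entry a *jump* if its label is at most $u$, and let $\sigma^2=E[x^2\mid U>u]$. Since $uQ(2u)^2\le\sigma^2\le2C_*Q(u)^{2-s}$,

$$
Q(u)\le\sigma\sqrt N\,\omega^{-1/3},\qquad cN\le N\sigma^2\le CN^{2/s}.\tag6
$$

From now on, $\Gamma=\omega^5/(N\sigma^2)$. In particular, $\Gamma\lesssim1/N$.

**Lemma 2.** For admissible sizes, the following hold w.o.p.

1. Every row and column has between $uN/2$ and $\omega^3$ jumps, and the squares of its other entries sum to at most $2\alpha N\sigma^2$.
2. $\|G\|\le\Gamma$.

Part 2 is a coarse analogue of Han's bound [11] that needs no regularity of the tail. It shows that the identity matrix in $G$ is harmless: w.o.p.,

$$
\varepsilon=\frac{1+O(\Gamma)}{2Z_1},\qquad q_w=(1+O(\Gamma))\frac{NZ_2}{Z_1^2}.\tag7
$$

Let $\xi$ be a vector of independent fair signs, independent of $A$. Changing the signs of columns preserves the law of $A$, so

$$
Z_j\overset{d}{=}\xi^TG^j\xi,\qquad E[\xi^TG^j\xi\mid A]=F_j,\qquad\operatorname{Var}(\xi^TG^j\xi\mid A)\le2\operatorname{tr}G^{2j}.\tag8
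$$

The last lemma controls diagonal entries of $G$. Its first part is a known identity for ridge regression [16].

**Lemma 3.** Let $A=(A',a)$ have admissible size. Let $P^{(i)}$ be the matrix $P$ formed from the first $i$ rows of $A'$. Put $\rho_i=P^{(i)}_{ii}$ and $c_0=(1-1/\alpha)/3$, and let $l\le\omega^3$.

1. We have $1/G_{nn}=1+\sum_i\rho_i(a_i-\hat a_i)^2$, where $\hat a_i$ depends only on $A'$ and $a_1,\dots,a_{i-1}$.
2. For $i>m-l$, at least $c_0i$ diagonal entries of $P^{(i)}$ are at least $c_0$.
3. For measurable $\varphi:[0,1]\to[0,1]$, put $\Phi_i=i^{-1}\sum_\mu\varphi(P^{(i)}_{\mu\mu})$. Then $E\Phi_i=E\varphi(\rho_i)$, and for every $\psi>0$,
$$
E\prod_{i>m-l}\varphi(\rho_i)\le\psi^l+\sum_{i>m-l}\Pr[\Phi_i>\psi].
$$

The three lemmas are proved in Appendix A.

## 4. Main results

### 4.1 Self-averaging above the thresholds

Let $f_j=EF_j$ for the $p\times N$ matrix, and set $\bar Y_1=1/(2f_1)$ and $\bar Y_2=Nf_2/f_1^2$. The central estimate is proved in Appendix B.

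**Proposition 1.** Assume symmetry and (H) with $s_j^*<s\le2$, and write $\kappa=\kappa_j(s)$. Then

$$
E(Z_j-f_j)^2\lesssim N^{-2\kappa}f_j^2.
$$

Moreover, for $0\le N-n\le\sqrt N$, the change in $F_j$ caused by deleting a column of the $p\times n$ matrix has second moment $\lesssim N^{-1-2\kappa}f_j^2$.

**Theorem 1.** Let $\alpha>1$ and $s_j^*<s\le2$. Let $x$ be symmetric and not almost surely zero, with $E|x|^s<\infty$. Then, for every $\delta>0$,

$$
\Pr\big[\,|Y_j/\bar Y_j-1|>N^{-\kappa_j(s)+\delta}\big]\to0.
$$

*Proof.* Apply Chebyshev's inequality to Proposition 1 and substitute in (7), noting that $\kappa_2(s)\le\kappa_1(s)\le1/2$. ∎

### 4.2 Examples that attain the bounds

A *normal scale mixture* is a variable $x=vg$, where $g$ is standard normal and the volatility $v\ge1$ is independent of $g$. Its density is smooth, symmetric and unimodal. The laws below depend on $\alpha$ but not on $N$.

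**Theorem 2.** Fix $\alpha>1$ and $j\in\{1,2\}$.

(a) There are a normal scale mixture with $E|x|^s<\infty$ for all $0<s<s_j^*$, sizes $N_i\to\infty$, and numbers $t_i>0$ such that, at $N=N_i$,

$$
\Pr[Y_j\le t_i]\ge\tfrac14,\qquad\Pr[Y_j\ge i\,t_i]\ge\tfrac14.
$$

In particular, $Y_j$ is not self-averaging under any normalization.

(b) For every $s\in(s_j^*,2)$, there is a normal scale mixture with $E|x|^s<\infty$ such that, for every $\delta>0$,

$$
\limsup_{N\to\infty}\ \inf_{t>0}\ \Pr\big[\,|Y_j/t-1|>N^{-\kappa_j(s)-\delta}\big]\ge\tfrac1{500}.
$$

The proof is in Appendix C.

For $j=2$, the law in (a) has mean zero and a finite moment of order $5/4$. By Theorem 1 its minimal risk is self-averaging, although its concentrated investment level is not. The two indicators behave alike in the normal model of [3], but they have different thresholds.

### 4.3 Comparison with power laws and with the operations research approach

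The tails in Theorem 2 have long gaps between successive scales. Ordinary power laws do not reveal the thresholds.

**Proposition 2.** Suppose that $x$ is symmetric and $\Pr[|x|>t]=t^{-\beta+o(1)}$ with $0<\beta<2$. Then $N^{1/2-\delta}(Y_j/\bar Y_j-1)\to0$ in probability for $j=1,2$ and every $\delta>0$.

*Proof.* Condition (H) holds with any $s<\beta$, and $Q(t)=t^{-1/\beta+o(1)}$ as $t\to0$. Hence $Q(1/N)^2\lesssim Q(2u)^2\le N\sigma^2$.

With probability bounded below, a column has no label under $1/N$. By Lemma 2, its squared norm is then $\lesssim1/\Gamma$. Since $F_j\ge\sum_kG_{kk}^j$, (3) gives $f_j\gtrsim N\Gamma^j$. The Efron–Stein inequality, interlacing and (8) give $E(Z_j-f_j)^2\le CN\Gamma^{2j}$. Now use (7). ∎

The operations research approach discussed in [3] minimizes the expected risk, and gives the value $\alpha Ex^2/2$ per asset. This is infinite for all laws of infinite variance, so it cannot distinguish among them. The minimal risk does distinguish them. It is self-averaging for Cauchy returns, but not for the law of Theorem 2(a) with $j=1$, although both have all moments of order below one.

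## 5. Summary and future work

For independent, identically distributed symmetric returns and $\alpha>1$, the critical moment orders for self-averaging are $1$ for the minimal risk and $4/3$ for the concentrated investment level. Between these orders and $2$, the worst-case fluctuation exponents are $1-1/s$ and $3/2-2/s$. The extremal markets are those in which a few assets happen to escape every shock.

Our estimates lose factors $N^{o(1)}$, so they do not decide the endpoints $s=1$ and $s=4/3$. They also use symmetry, most importantly in (8). Whether skewed returns have the same thresholds remains open.

## Appendix A. Proofs of the lemmas

### A.1 Lemma 1

In (1), write $z=z_L+z_0$, where $z_L=(-G'A_L'^Ta_L,0)$ and $A'_L$ consists of the rows in $L$. We pad matrices with zeros where necessary. Since $\|A'G'^2A'^T\|\le\|G'\|\le\Gamma$, we have $\|z_0\|^2\le2K$.

By the Woodbury identity,

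$$
D:=G(A'')-G'=G'A_L'^T(P'_{LL})^{-1}A'_LG'.
$$

The Cauchy–Schwarz inequality gives $a_La_L^T\preceq(a_L^TP'_{LL}a_L)(P'_{LL})^{-1}$. Also,

$$
G_{nn}\,a_L^TP'_{LL}a_L\le2G_{nn}\,a^TP'a+2G_{nn}\|a_{L^c}\|^2\le4K.
$$

Therefore $G\preceq G'+H$, where $H=8KD+2G_{nn}z_0z_0^T$. Taking traces proves the case $j=1$. For $j=2$,

$$
\begin{aligned}
F_2(A)-F_2(A')&\le2\operatorname{tr}G'H+\operatorname{tr}H^2\\
&\le16K\operatorname{tr}G'D+8K\Gamma G_{nn}+128K^2\operatorname{tr}D^2+32K^2G_{nn}^2.
\end{aligned}
$$

The claim follows from $G_{nn}\le\Gamma$ and $F_2(A'')-F_2(A')=2\operatorname{tr}G'D+\operatorname{tr}D^2$. ∎

### A.2 Lemma 2

Part 1 follows from the Chernoff and Bernstein bounds and (6).

For part 2, divide the columns into at most $2\omega^4$ blocks $B$, each of size at most $N/\omega^4$. Since $G$ is positive definite, $\|G\|\le\sum_B\|G_{BB}\|$. It suffices to prove that $(G_{BB})^{-1}\succeq cN\sigma^2I$ w.o.p.

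Condition on the columns outside $B$ and on the positions of the jumps in $B$. By part 1, we may assume that these jumps occupy at most $N/\omega$ rows. Let $\Pi$ be the orthogonal projection onto the vectors that vanish on these rows and are orthogonal to all columns outside $B$. Its rank is at least $cN$, and

$$
(G_{BB})^{-1}=I+A_B^TP(A_{B^c})A_B\succeq A_B^T\Pi A_B.
$$

Conditionally, $\Pi A_B$ has the law of $\Pi X$, where $X$ has independent centred entries of variance $\sigma^2$, bounded by $Q(u)$.

*Diagonal entries.* Each column of $X$ satisfies $E\|\Pi X_k\|^2=\sigma^2\operatorname{rank}\Pi$. By Talagrand's inequality and (6), all diagonal entries of $X^T\Pi X$ are at least $cN\sigma^2$ w.o.p.

*Off-diagonal entries.* Fix an $m\times r$ matrix $W$ with $r\le m$, and a set $S\subset B$. Apply matrix Bernstein to $X_S^TW$, with one summand for each entry of $X_S$. The summands have norm at most $Q(u)\|W\|$, and we may take $v=\sigma^2(|S|+r)\|W\|^2$. Thus, w.o.p.,

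$$
\|X_S^TW\|\le(\log N)^2\,\|W\|\big(\sigma\sqrt{|S|+r}+Q(u)\big).
$$

Taking $W=I$ gives $\|X_S\|\le C(\log N)^2\sigma\sqrt N$. For disjoint $S,S'\subset B$, condition on $X_{S'}$ and take $W=\Pi X_{S'}$. This gives

$$
\|X_S^T\Pi X_{S'}\|\le C(\log N)^4N\sigma^2\omega^{-1/3}.
$$

Now halve $B$ repeatedly down to singletons. At each of the $O(\log N)$ levels, the entries of $X^T\Pi X$ that join sibling sets form a block-diagonal matrix obeying this bound. These matrices sum to the off-diagonal part, which therefore has norm $o(N\sigma^2)$ w.o.p. ∎

### A.3 Lemma 3

Write $I+A'A'^T=\Lambda\Lambda^T$, with $\Lambda$ lower triangular. The leading $i\times i$ block of this identity shows that $\Lambda_{ii}^{-2}=\rho_i$. Part 1 follows from (1), since $a^TP'a=\|\Lambda^{-1}a\|^2$ and $\Lambda^{-1}$ is lower triangular.

The diagonal entries of $P^{(i)}$ lie in $[0,1]$ and sum to at least $i-n\ge2c_0i$. This gives part 2.

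Let $\mathcal F_i$ record the first $i$ rows of $A'$ without their order, and the later rows in order. Then $\Phi_i,\dots,\Phi_m$ and $\rho_{i+1},\dots,\rho_m$ are $\mathcal F_i$-measurable. By exchangeability, $E[\varphi(\rho_i)\mid\mathcal F_i]=\Phi_i$. Successive conditioning, starting from the smallest $i$, gives

$$
E\prod_{i>m-l}\varphi(\rho_i)1\{\Phi_i\le\psi\}\le\psi^l,
$$

which proves part 3. ∎

## Appendix B. Calculation of the variance

We prove Proposition 1, writing $F=F_j$ and $f=f_j$. Put $C_0=3+2\alpha$ and fix $0<\gamma<\kappa/C_0$. Define

$$
\nu=\frac{\gamma\log N}N,\quad\tau=\max\{Q(\nu)^2,N\sigma^2\},\quad y=\frac{N^{2(1+\gamma)/s}}\tau,\quad\theta=N^{-c_0\gamma/8}.
$$

By (6) and the bound on $Q$, we have $\tau\le CN^{2/s}$, so $y\ge1$.

### B.1 The size of the mean

With probability $N^{-\alpha\gamma+o(1)}$, a column has no label below $\nu$. Outside a negligible event, such a column has squared norm $\lesssim\tau$. Since $F\ge\sum_kG_{kk}^j$, (3) gives $f\gtrsim N^{1-2\alpha\gamma}\tau^{-j}$. Using $2j/s<3$, we obtain

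$$
\frac{y^j\Gamma^jf}N\lesssim\Sigma:=N^{-1-2\kappa+C_0\gamma}f^2.\tag9
$$

Note also that $\Sigma\ge N^{-C}$.

For a fixed integer $t\ge0$, let $\mathcal D_t$ be the set of sizes with

$$
0\le p-m\le t\omega^4,\qquad0\le N-n\le\sqrt N+t\omega^4.
$$

For these sizes, monotonicity, interlacing and (9) give

$$
EF\le f+t\omega^4\Gamma^j\le2f.\tag{10}
$$

### B.2 Bad columns are rare

Call column $k$ *bad* if $G_{kk}>\omega^5/\tau$. Let $A=(A',a)$ have admissible size, and let $L$ be the set of jumps of $a$. We claim that, for every function $0\le W\le N^2$ of $(A',L)$,

$$
E[W;\ \text{column }n\text{ is bad}]\le\theta\,EW+O(N^{-D})\quad\text{for all }D.\tag{11}
$$

If $\tau=N\sigma^2$, this follows from Lemma 2. Suppose that $\tau=Q(\nu)^2$.

Condition on $L$, with $uN/2\le l=|L|\le\omega^3$, and move these rows to the end. Let $h$ count the $i\in L$ with $\rho_i\ge c_0$. Apply Lemma 3 with $\varphi=1/2$ on $[c_0,1]$ and $\varphi=1$ elsewhere. It gives $E2^{-h}\le(1-c_0/2)^l$. Hence $h\ge c_0l/2$ outside a negligible event determined by $(A',L)$.

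Given $(A',L)$, reveal the entries of $a$ in order. At each of the $h$ counted rows, with conditional probability at least $\nu/(2u)$, the label is at most $\nu$ and $a_i\hat a_i\le0$. One such row gives $1/G_{nn}\ge c_0\tau$, so that the column is not bad. The conditional probability of a bad column is therefore at most $e^{-h\nu/(2u)}\le\theta$. This proves (11).

### B.3 Deleting a column

Let $V_t^{\rm row}$ and $V_t^{\rm col}$ be the maxima, over sizes in $\mathcal D_t$, of the mean squared change in $F$ when one row or one column is deleted. Define $V_t^{\rm bad}$ like $V_t^{\rm col}$, with the expectation restricted to the event that the deleted column is bad. All three are at most $1$.

Let $A=(A',a)$ have size in $\mathcal D_t$. Apply Lemma 1 with $L$ the set of jumps of $a$ and $K=2\alpha\omega^5$. By exchangeability, (9) and (10), the first term in that lemma satisfies

$$
E[(\Gamma^{j-1}G_{nn})^2;\ \|G\|\le\Gamma]\le\Gamma^jE(G^j)_{nn}\le2\Gamma^jf/n\lesssim\Sigma.
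$$

The second term, $F(A'')-F(A')$, is a function of $(A',L)$, and $L$ is independent of $A'$. Deleting the rows one at a time shows that its second moment on $\{|L|\le\omega^3\}$ is at most $\omega^6V_{t+1}^{\rm row}$. Together with (11), this gives

$$
V_t^{\rm col}\lesssim\Sigma+V_{t+1}^{\rm row},\qquad V_t^{\rm bad}\lesssim\Sigma+\theta V_{t+1}^{\rm row}.\tag{12}
$$

### B.4 Deleting a row

Let $A$ have size in $\mathcal D_t$ and consist of $A'$ and a last row $b^T$. Let $L$ be the set of jumps of $b$, and put $\Delta=F(A')-F(A)$. Call the row *exceptional* if one of its labels is at most $N^{-1-\gamma}$, or if some column in $L$ is bad for $A'$.

Suppose first that the row is not exceptional. By (5) and Lemma 2, $T=1+b^TG'b\lesssim y$ w.o.p. Then (4) and $\Delta\le\Gamma^j$ give

$$
\Delta^2\lesssim\Gamma^jy^j\,b^TG^{j+1}b.
$$

The sum of $b^TG^{j+1}b$ over all rows is $\operatorname{tr}(G^{j+1}A^TA)\le F$. By exchangeability, (9) and (10), this case contributes $\lesssim\Sigma$ to $E\Delta^2$.

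For an exceptional row, let $A_\circ$ and $A'_\circ$ be $A$ and $A'$ with the columns in $L$ deleted. Since $F(A)\ge F(A_\circ)$,

$$
\Delta\le\Delta_1+\Delta_2,\qquad\Delta_1=F(A')-F(A'_\circ),\quad\Delta_2=F(A'_\circ)-F(A_\circ).
$$

Given $(A',L)$, the entries of $b_{L^c}$ are independent and centred, with variance $\sigma^2$. On $\{\|G'\|\le\Gamma\}$, the first bound in (4) gives

$$
E[\Delta_2^2\mid A',L]\le2\Gamma^j\sigma^2\Gamma\,F(A').
$$

Since $\sigma^2\Gamma\lesssim1/N$, we obtain $E\Delta_2^2\lesssim\Sigma$.

It remains to bound $\Delta_1$ on the exceptional event. Condition on $L$ with $|L|\le\omega^3$. Deleting the columns one at a time gives $E\Delta_1^2\le\omega^6V_{t+1}^{\rm col}$. There are two ways to be exceptional.

- *A label is at most $N^{-1-\gamma}$.* This event is independent of $A'$ and has probability at most $|L|N^{-1-\gamma}/u\lesssim\theta$. Its contribution is $\lesssim\theta V_{t+1}^{\rm col}$.
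- *A column $k\in L$ is bad.* Write
$$
\Delta_1=[F(A')-F(A'_{-k})]+[F(A'_{-k})-F(A'_\circ)],
$$
where $A'_{-k}$ omits column $k$. On this event, the first bracket has second moment at most $V_{t+1}^{\rm bad}$. The second does not depend on column $k$, so (11) bounds its contribution by $\theta\omega^6V_{t+1}^{\rm col}$. Summing over $k$ costs a factor $\omega^3$.

We conclude that

$$
V_t^{\rm row}\lesssim\Sigma+\theta V_{t+1}^{\rm col}+V_{t+1}^{\rm bad}.\tag{13}
$$

### B.5 Closing the recursion

By (12) and (13), $V_t^{\rm row}\lesssim\Sigma+\theta V_{t+2}^{\rm row}$. Here $\theta$ is a fixed negative power of $N$, while $V_t^{\rm row}\le1$ and $\Sigma\ge N^{-C}$. A bounded number of iterations therefore gives $V_t^{\rm row}\lesssim\Sigma$ for each fixed $t$. Then (12) gives $V_0^{\rm col}\lesssim\Sigma$.

By (8), the Efron–Stein inequality over rows, and (9),

$$
E(Z_j-f)^2\le pV_0^{\rm row}+2\Gamma^jf\lesssim N\Sigma.
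$$

Since $\gamma$ can be arbitrarily small, Proposition 1 follows. ∎

## Appendix C. Construction of the examples

Unusually short columns were used in [10] to bound the smallest singular value. Here we control both their number and the contribution of all the other columns.

### C.1 One level of shocks

Fix $j$ and $s\in(0,2)\setminus\{s_j^*\}$, with $s>1$ if $j=2$. Write $\kappa=\kappa_j(s)<1/2$. Fix also a bounded random volatility $v_0\ge1$. Define $M$, $n_0$ and $\lambda$ by

$$
M=\Big(\frac N{\log^2N}\Big)^{1/s},\qquad n_0=\max\{1,N^{2\kappa}\},\qquad(1-\lambda)^p=\frac{n_0}N.
$$

Let $x=Mg$ with probability $\lambda$, which we call a *shock*, and let $x=v_0g$ otherwise. Then $c\log N\le p\lambda\le\log N$ and $\lambda M^s\le1/\log N$, so (H) holds.

The number of calm columns has law $\operatorname{Bin}(N,n_0/N)$. W.o.p., every row and column has at most $\log^2N$ shocks, every normal factor satisfies $|g|\le\log N$, and every calm column satisfies $1+\|a\|^2\le C_1N$ for a constant $C_1$.

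**Lemma 4.** Fix $0<\eta<1/4$, and let $\mathcal B=\{k:G_{kk}>N^\eta M^{-2}\}$. The expected number of columns in $\mathcal B$ that are not calm is $o(n_0)$. Moreover, there is a variable $W\ge0$ such that, w.o.p.,

$$
F_j\le|\mathcal B|\,\Gamma^j+W,\qquad\text{where}\quad EW\lesssim N^{3\eta+2\kappa-j}.\tag{14}
$$

*Proof.* Take an admissible size and condition on the positions of the shocks in the last column. Suppose there are $l\le\log^2N$ of them, and move their rows to the end.

For $t>0$, put $\varphi(\rho)=\min\{1,\sqrt{t/\rho}\}$. At a shock, given $A'$ and the earlier entries, the event $\rho_i(a_i-\hat a_i)^2<tM^2$ has probability at most $\varphi(\rho_i)$. Lemma 3 therefore gives

$$
\Pr[G_{nn}>1/(tM^2)\mid l]\le\psi^l+\sum_{i>m-l}\Pr[\Phi_i>\psi].\tag{15}
$$

*A crude bound.* Take $t=c_0/4$ and $\psi=1-c_0/2$. The sum vanishes by part 2 of Lemma 3. Averaging over $l$ gives

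$$
\Pr[G_{nn}>4/(c_0M^2)]\le N^{-c}.\tag{16}
$$

*A sharp bound.* Now take size $p\times N$ and $t=N^{-\eta}$. By (2), $1/\rho_i=1+b^T\tilde Gb$, where $b^T$ is row $i$ of $A'$ and $\tilde G$ is formed from the preceding rows.

By (16) and independence, with probability at least $1-N^{-c}\log N$, every shock of $b$ lies in a column with $\tilde G_{kk}\le4/(c_0M^2)$. In that case (5) and Lemma 2 give $1/\rho_i\lesssim1$, outside a negligible event. Hence $E\Phi_i=E\varphi(\rho_i)\le N^{-c'}$ for some $c'>0$.

Deleting a column changes $P^{(i)}$ by a positive semidefinite rank-one matrix of norm at most one. Replacing a column thus changes the diagonal by at most $2$ in $\ell^1$ norm. Since $\varphi$ is $1/(2t)$-Lipschitz, $\Phi_i$ changes by at most $N^{\eta-1}$. By McDiarmid's inequality, $\Phi_i\le\psi:=N^{-c'}+N^{-1/4}$ w.o.p.

Average (15) over $l\ge1$. Up to a negligible term, the probability that a given column lies in $\mathcal B$ and is not calm is at most

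$$
(1-\lambda+\lambda\psi)^p-(1-\lambda)^p=\frac{n_0}N\,O(p\lambda\psi)=o\Big(\frac{n_0}N\Big).
$$

This proves the first claim and shows that $E|\mathcal B|\le2n_0$.

*The traces.* W.o.p., $F_1\le|\mathcal B|\Gamma+N^{1+\eta}M^{-2}$. This gives (14) for $j=1$.

For $j=2$, (14) holds with $W=N^{2\eta}M^{-4}\sum_k(G^2)_{kk}/G_{kk}^2$. To bound its mean, use (1) and $Ex^2\lesssim M^2/N$:

$$
E\frac{(G^2)_{NN}}{G_{NN}^2}=1+E\|G'A'^Ta\|^2\le1+Ex^2\cdot EF_1\lesssim\frac{n_0M^2}{N^2}+N^\eta.
$$

Since $1<s<2$, we have $n_0M^2/N^2\le\max\{N^{2/s-2},N^{1-2/s}\}\le1$. Finally, $NM^{-4}\lesssim N^{2\kappa-2}$, which gives the stated bound on $EW$. ∎

### C.2 Below the threshold

Suppose that $\kappa<0$, so $n_0=1$. Choose $\eta<\min\{|\kappa|,1\}/4$.

With probability tending to $1/\mathrm e$, there is no calm column. On this event, Lemma 4 shows that $\mathcal B$ is empty and $F_j\le W$, up to probability $o(1)$. By (8) and Markov's inequality,

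$$
\Pr[Z_j\le N^{\kappa-j}]\ge1/\mathrm e-o(1).
$$

Suppose instead that column $k$ is calm, and let $\xi'$ be $\xi$ with its $k$th sign reversed. Then

$$
\|G^{j/2}\xi\|+\|G^{j/2}\xi'\|\ge2\sqrt{(G^j)_{kk}}.
$$

So $\xi^TG^j\xi\ge(G^j)_{kk}\ge G_{kk}^j$ with conditional probability at least $1/2$. By (3),

$$
\Pr[Z_j\ge(C_1N)^{-j}]\ge(1-1/\mathrm e)/2-o(1).
$$

Both limiting lower bounds exceed $0.31$. If $j=2$, then $s>1$, so $Z_1/f_1\to1$ in probability by Proposition 1. In either case, (7) shows that for all large $N$ there is $t>0$ with

$$
\Pr[Y_j\le t]\ge0.3,\qquad\Pr[Y_j\ge N^{|\kappa|/2}t]\ge0.3.\tag{17}
$$

### C.3 Above the threshold

Suppose that $\kappa>0$, so $n_0=N^{2\kappa}$. Since $\eta$ is arbitrary, (14) gives $f_j\lesssim n_0N^{-j}$. We use a coupling in the manner of Chatterjee [17].

Let $h=\lceil\sqrt{n_0}/\log N\rceil$. Delete the last $h$ columns of $A$, append $h$ independent columns conditioned to be calm, and call the resulting trace $\tilde F_j$.

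By Proposition 1, the expected loss from the deletions is $\lesssim hN^{-j}\sqrt{n_0/N}$, and hence is $o(hN^{-j})$. By (3), the additions gain at least $h(C_1N)^{-j}$ w.o.p. Therefore

$$
\Pr[\tilde F_j>F_j+2d]\to1,\qquad d:=\tfrac15h(C_1N)^{-j}\gtrsim N^{-\kappa}f_j.
$$

Given the number of calm columns, $F_j$ and $\tilde F_j$ have the same law. In both matrices, this number is a $\operatorname{Bin}(N-h,n_0/N)$ variable plus an independent integer in $[0,h]$. A unit shift changes this unimodal binomial law, in total variation, by its largest atom, which is $O(n_0^{-1/2})$. So the laws of $F_j$ and $\tilde F_j$ are at distance $O(h/\sqrt{n_0})=o(1)$.

It follows that, uniformly in $z$,

$$
\Pr[F_j\le z+d]\le\Pr[\tilde F_j\le z+d]+o(1)\le\Pr[F_j<z-d]+o(1).
$$

Thus $\sup_z\Pr[|F_j-z|\le d]\to0$.

Given $A$, the variable $V=\xi^TG^j\xi-F_j$ is a centred polynomial of degree two. The Bonami and Hölder inequalities give $E|V|\ge(EV^2)^{1/2}/9$. The positive and negative parts of $V$ have equal means. By the Cauchy–Schwarz inequality, each of $\{V\ge0\}$ and $\{V\le0\}$ has conditional probability at least $1/324$. Hence

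$$
\inf_z\Pr[|Z_j-z|>d]\ge1/324-o(1).
$$

Take $0<\delta<1/2$, with $\delta<\kappa_1(s)-\kappa_2(s)$ if $j=2$. By (7) and Proposition 1, there is an event of probability $1-o(1)$ on which $Z_j\le2f_j$ and $Y_j$ is a deterministic multiple of $Z_j^{\pm1}$, up to a factor $1+o(N^{-\kappa-\delta})$.

On this event, $|Y_j/t-1|\le N^{-\kappa-\delta}$ implies $|Z_j-z|\le4f_jN^{-\kappa-\delta}<d$ for a deterministic $z=z(t)$. Thus, for all large $N$,

$$
\inf_{t>0}\Pr\big[|Y_j/t-1|>N^{-\kappa-\delta}\big]\ge1/400.\tag{18}
$$

The same bound then holds for every larger $\delta$.

### C.4 A single distribution for all sizes

For Theorem 2(a), choose $s^{(i)}\uparrow s_j^*$ strictly from below, with $s^{(i)}>1$ if $j=2$. For Theorem 2(b), take $s^{(i)}=s$.

Start with $v^{(0)}=1$. At stage $i$, apply C.1 with exponent $s^{(i)}$, base volatility $v^{(i-1)}$ and a size $N_i>N_{i-1}$. That is, independently of the past, set $v^{(i)}=M_i$ with probability $\lambda_i$, and $v^{(i)}=v^{(i-1)}$ otherwise. With $p_0=N_0=1$, choose $N_i$ so large that the following hold.

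- We have $M_i\ge1$, $\lambda_iM_i^{s^{(i)}}\le2^{-i}$ and $\lambda_i\le2^{-i}10^{-4}/(p_{i-1}N_{i-1})$.
- In case (a), (17) holds and $N_i^{|\kappa|/2}\ge i$.
- In case (b), (18) holds with $\delta=1/i$.

By the Borel–Cantelli lemma, $v^{(i)}$ is eventually equal to a finite limit $v$. Moreover,

$$
Ev^r\le1+\sum_i\lambda_iM_i^r,
$$

which is finite whenever $r\le s^{(i)}$ for all large $i$. So $x=vg$ has the stated moments.

At size $N_i$, the matrices built from $v$ and from $v^{(i)}$ can be coupled to differ with probability at most $p_iN_i\sum_{k>i}\lambda_k\le10^{-4}$. Therefore (17) gives part (a), and (18) gives part (b). ∎
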